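# Online Region Prediction with Adaptive Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transductive Confidence Machine keeps its error rate when labels are omitted or delayed according to a reasonable schedule chosen independently of the data. We ask what happens when the teacher looks at the data before deciding what to disclose. For teachers who are late at a vanishing fraction of trials, we find the exact extreme values of the asymptotic error rate. They are given by a Kullback–Leibler inequality involving the fraction of withheld labels and the average logarithm of the delays. Withholding a small fraction $\varepsilon$ of the labels can move the error rate by an amount of order $\sqrt\varepsilon$. Late labels can do more harm than lost ones. A teacher may withhold $o(n)$ of the first $n$ labels, and delay $o(n/\ln n)$ of them arbitrarily, without affecting calibration, but a constant multiple of $n/\ln n$ late labels can raise the error rate to 1.

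## 1 Introduction

A region predictor is shown a sequence of objects and answers each of them with a set of candidate labels. It errs when the set misses the true label. Transductive Confidence Machines (TCMs, now usually called full conformal predictors) control the frequency of errors. If the examples are i.i.d. and each label is disclosed straight after the prediction, this frequency tends to a chosen significance level $\delta$ [11].

Ryabko, Vovk and Gammerman [8] introduced teachers who omit some labels and are late with others, and showed that TCMs stay well calibrated under mild conditions on the teacher's timetable. They assume that the timetable is independent of the data. A human teacher, however, may skip the cases that look awkward, or return to an old case because a new one brings it to mind. Even a few such decisions can destroy the exchangeability on which TCMs rest. In this paper we determine how much damage a given amount of discretion can do.

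Two examples with $\delta=5\%$ give the flavour of the answer (Theorem 1).

- Let the teacher withhold 1% of the labels and disclose the rest on time. One might expect the worst error rate to be 5.95%, counting an error for every withheld label and for 5% of the others. In fact it is about 9.3%.
- Let the teacher be on time at all but $o(n)$ of the first $n$ trials. If the remaining labels are never disclosed, every TCM is well calibrated. If about $3n/\ln n$ of them are disclosed late, the error rate can be 100%.

The closest earlier work is [8] and its continuation by Nouretdinov and Vovk [6], who found the criterion for calibration in probability; see also the treatment of weak teachers in [12]. These results concern timetables that do not depend on the data. More recent papers design special predictors for intermittent or delayed feedback [3, 13] or for poisoned data [9], whereas we study the whole class of unmodified TCMs.

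Our bounds follow the familiar principle that selection bias is limited by the information used in selecting [2, 7], together with the connection between rejection sampling and relative entropy [4]. The harder task is to attain them, since a TCM does not see the order of its training examples and the teacher does not see the future. For this we adapt source coding with side information [14], in the form given to it by Li and Anantharam [5]. Strangeness measures that depend on a modular sum over the training set were used by Bian and Barber [1] to show that training-conditional coverage can fail.

## 2 Preliminaries

The examples $z_n=(x_n,y_n)$ are drawn independently from a distribution $P$ on a standard Borel space $\mathbf Z=\mathbf X\times\mathbf Y$. Each trial also has a random number $\tau_n$, uniform on $[0,1]$ and independent of everything else. We fix $\delta\in(0,1)$.

A *strangeness measure* is a measurable function $A(B,z)$ of a finite bag (multiset) $B$ of examples and an element $z\in B$. Given training examples $z_1,\dots,z_j$, an object $x$, a random number $\tau$ and a candidate label $y$, put $z_{j+1}=(x,y)$, let $B$ be the bag of $z_1,\dots,z_{j+1}$, and put $\alpha_i=A(B,z_i)$. The *TCM* $\Gamma$ determined by $A$ includes $y$ in its prediction if the *p-value*
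$$
\frac{\#\{i\mid\alpha_i>\alpha_{j+1}\}+\tau\,\#\{i\mid\alpha_i=\alpha_{j+1}\}}{j+1} \tag{1}
$$
exceeds $\delta$. We use the following theorem of Vovk [11]: if at every trial the training set consists of all earlier examples, the error indicators of a TCM are independent Bernoulli variables with mean $\delta$.

We write $\mathrm{Err}_n$ for the number of errors in the first $n$ trials, and call a predictor *well calibrated* if $\mathrm{Err}_n/n\to\delta$ a.s. A prediction with more than one label is *uncertain*. Put
$$
\mathrm{kl}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.
$$
A binomial variable $e$ with parameters $\ell,\delta$ takes the value $i$ with probability at most $\exp(-\ell\,\mathrm{kl}(i/\ell\|\delta))$, and so
$$
\mathbb E\exp\big(\ell\,\mathrm{kl}(e/\ell\|\delta)\big)\le \ell+1. \tag{2}
$$
For $\ell=0$ the exponent is understood to be 0.

We also need a discrete variant of the Poisson matching lemma of [5], whose short proof we include. A *random code* with $M$ colours on a countable set consists of standard exponential variables $E_u$ and colours $\chi_u$ uniform in $\mathbb Z_M$, one pair for each element $u$, all independent.

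**Lemma 1** *Let $w$ be an everywhere positive probability distribution on the set, and let $U$ minimise $E_u/w(u)$. Let $w'$ be another such distribution, which may depend on $(U,\chi_U)$, and let $U'$ minimise $E_u/w'(u)$ among the elements of colour $\chi_U$. Then $U$ has distribution $w$, and*
$$
\mathbb P(U'\ne U\mid U,\chi_U)\le\frac{w(U)}{M\,w'(U)}.
$$

**Proof** Since $\sum_u\mathbb P(E_u\le x\,w(u))\le x$ for every $x>0$, such minima are almost surely attained, and they are unique. Put $V=E_U/w(U)$. By the standard properties of exponential variables, $U$ has distribution $w$ and $V$ is an independent standard exponential variable. Given $U$ and $V$, the differences $E_u-Vw(u)$, $u\neq U$, are again standard exponential.

An element $u\ne U$ can beat $U$ only if $\chi_u=\chi_U$ and $E_u\le Vw(U)w'(u)/w'(U)$. Given $(U,V,\chi_U)$, this has probability at most $Vw(U)w'(u)/(Mw'(U))$. It remains to sum over $u$ and average over $V$. ∎

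## 3 Main Result

An *adaptive teacher* is a measurable rule which, at the end of trial $n$, inspects the examples and random numbers of trials $1,\dots,n$. It then either discloses nothing or discloses one label $y_{\mathcal L(n)}$, $\mathcal L(n)\le n$, that it has not disclosed before. Thus $\mathcal L$ is a learning function in the sense of [8], except that it may depend on the data seen so far.

The disclosed examples, in order of disclosure, form the *taught sequence*, and $s(n)$ is its length at the beginning of trial $n$. The predictor $\Gamma^{\mathcal L}$ applies $\Gamma$ to these $s(n)$ examples, to $x_n$ and to $\tau_n$. Its errors are counted at all trials.

Trial $n$ is *prompt* if $\mathcal L(n)=n$, *late* if $\mathcal L(n)<n$, and *silent* if nothing is disclosed. Let $\mathrm{Sil}_n$ and $\mathrm{Late}_n$ count the silent and the late trials among the first $n$, and put
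$$
\mathrm{Del}_n=\sum_{m\le n,\ m\text{ late}}\ln\big(m-\mathcal L(m)\big).
$$
For $\varepsilon\in[0,1)$ and $c\in[0,\infty)$, a teacher is *of type* $(\varepsilon,c)$ under $P$ if, almost surely,
$$
\limsup_{n\to\infty}\frac{\mathrm{Sil}_n}{n}\le\varepsilon,\qquad
\lim_{n\to\infty}\frac{\mathrm{Late}_n}{n}=0,\qquad
\limsup_{n\to\infty}\frac{\mathrm{Del}_n}{n}\le c .
$$
Here are three special cases.

**Selective teacher.** A teacher who is never late, and withholds a fraction at most $\varepsilon$ of the labels, is of type $(\varepsilon,0)$.

**Hesitant teacher.** A teacher who is prompt at all but $o(n)$ trials, and whose delays are bounded, is of type $(0,0)$.

**Procrastinating teacher.** If $\mathrm{Sil}_n=o(n)$ and $\mathrm{Late}_n\le(c+o(1))n/\ln n$, the teacher is of type $(0,c)$, however long the delays.

Define $p_-\le\delta\le p_+$ by
$$
[p_-,p_+]=\left\{p\in[0,1]\ \Big|\ \mathrm{kl}(p\|\delta)\le\ln\frac1{1-\varepsilon}+\frac c{1-\varepsilon}\right\}. \tag{3}
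$$

**Theorem 1** *Let $\varepsilon\in[0,1)$ and $c\ge0$.*

- *For every $P$, every TCM $\Gamma$ and every adaptive teacher of type $(\varepsilon,c)$, almost surely*
$$
(1-\varepsilon)p_-\le\liminf_{n\to\infty}\frac{\mathrm{Err}_n(\Gamma^{\mathcal L})}{n}\le\limsup_{n\to\infty}\frac{\mathrm{Err}_n(\Gamma^{\mathcal L})}{n}\le\varepsilon+(1-\varepsilon)p_+ . \tag{4}
$$
*In particular, with a teacher of type $(0,0)$ every TCM is well calibrated.*

- *For every atomless $P$ and each of the two bounds in (4), there are a TCM and an adaptive teacher of type $(\varepsilon,c)$ for which $\mathrm{Err}_n(\Gamma^{\mathcal L})/n$ tends to that bound almost surely. If $c=0$, the teacher is never late. If $c>0$, we can arrange either that $\mathrm{Late}_n\sim cn/\ln n$, or that the delay at trial $n$ is eventually at most $g(n)$, for any prescribed $g(n)\to\infty$.*

**Proof of the first statement** In this part we regard $\tau_n$ as a component of $z_n$ and write $P$ for the distribution of the extended example.

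Let $k_n$ be the number of prompt trials among the first $n$, and put $\ell_n=k_n+\mathrm{Late}_n$. Let $e_n$ be the number of errors that $\Gamma$ would make if it were run, with immediate feedback, on the first $\ell_n$ terms of the taught sequence. At a prompt trial the current example is the next term of that sequence, so $\Gamma^{\mathcal L}$ makes the same prediction as in this run. Hence
$$
e_n-\mathrm{Late}_n\le \mathrm{Err}_n(\Gamma^{\mathcal L})\le e_n+n-k_n. \tag{5}
$$

Given $z_1,\dots,z_{m-1}$, let $C_m$ be the set of values of $z_m$ for which trial $m$ is prompt. Put
$$
\pi_m=P(C_m),\qquad I_n=\sum_{m\le n,\ m\text{ prompt}}\ln\frac1{\pi_m},\qquad \varphi(x)=x\ln\frac1x .
$$
The $m$th increment of $I_n$ has conditional mean $\varphi(\pi_m)$ and conditional second moment $\pi_m\ln^2\pi_m\le1$. The martingale strong law of large numbers [10] gives $I_n=\sum_{m\le n}\varphi(\pi_m)+o(n)$ and $k_n=\sum_{m\le n}\pi_m+o(n)$ a.s. Since $\varphi$ is concave and uniformly continuous on $[0,1]$,
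$$
I_n\le n\,\varphi(k_n/n)+o(n)\quad\text{a.s.} \tag{6}
$$

Next we compare the taught sequence with an i.i.d. one. Fix $n$. The *pattern* of the first $n$ trials consists of

- the number $k$ of prompt trials,
- the late trials $m_1<\dots<m_r$ and their delays $g_1,\dots,g_r$,
- the positions $j_1<\dots<j_r$ of the late examples in the taught sequence.

Let $F$ be the event that a given feasible pattern occurs. We claim that, for every measurable $f\ge0$,
$$
\mathbb E\big(\mathbf 1_F\exp(-I_n)\,f(\text{first $k+r$ taught examples})\big)\le\int f\,dP^{k+r}. \tag{7}
$$

To see this, let $R=\{m_i-g_i\mid 1\le i\le r\}$. Take independent variables $v_1,v_2,\dots$ and $u_m$, $m\in R$, all with distribution $P$, and generate $\tilde z_1,\dots,\tilde z_n$ as follows. If $m\in R$, put $\tilde z_m=u_m$. Otherwise compute $C_m$ and $\pi_m$ from $\tilde z_1,\dots,\tilde z_{m-1}$, and toss a coin with probability $\pi_m$ of heads. On heads, let $\tilde z_m$ be the first unused $v_i$. On tails, draw $\tilde z_m$ from $P$ conditioned on the complement of $C_m$.

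Let $H$ be the event that $\tilde z_m\in C_m$ whenever the coin shows heads. The measure $\mathbb P(H,\ \tilde z\in\cdot\,)$ has density
$$
\prod_{m\le n,\ m\notin R}\big(\pi_m\mathbf 1_{\{z_m\in C_m\}}+\mathbf 1_{\{z_m\notin C_m\}}\big)
$$
with respect to $P^n$. On $F$ no trial in $R$ is prompt, so there the density equals $\exp(-I_n)$. If $H$ holds and $\tilde z\in F$, the sequence taught from $\tilde z$ consists of $v_1,\dots,v_k$ and the $u_m$, interleaved in an order fixed by the pattern. This fixed interleaving has distribution $P^{k+r}$, and dropping the indicator of $H\cap\{\tilde z\in F\}$ gives (7).

Now let $\eta\in(0,1)$ and $\beta=\eta^2/\sum_{g\ge1}g^{-1-\eta}$, and give each pattern the weight $\prod_{i\le r}\beta g_i^{-1-\eta}$. The total weight is at most
$$
(n+1)\sum_r\binom nr^2\eta^{2r}\le(n+1)(1+\eta)^{2n}.
$$
Apply (7) with $f$ equal to the exponential in (2), as Vovk's theorem allows, and sum over the patterns with these weights. We obtain
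$$
\mathbb E\exp\Big(\ell_n\mathrm{kl}(e_n/\ell_n\|\delta)-I_n-(1+\eta)\mathrm{Del}_n-\mathrm{Late}_n\ln\tfrac1\beta\Big)\le(n+1)^2\exp(2\eta n).
$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely the exponent on the left is at most $3\eta n$ for all large $n$. Using (6) and the type of the teacher, and letting $\eta\to0$ along a sequence, we get
$$
\limsup_{n\to\infty}\Big(\frac{\ell_n}{n}\,\mathrm{kl}(e_n/\ell_n\|\delta)-\varphi(k_n/n)\Big)\le c\quad\text{a.s.}
$$

Consider any subsequence along which $k_n/n\to\rho$ and $e_n/\ell_n\to p$. Then $\rho\ge1-\varepsilon$ and $\mathrm{kl}(p\|\delta)\le\ln(1/\rho)+c/\rho$, so $p\in[p_-,p_+]$. By (5), the limit points of $\mathrm{Err}_n/n$ along this subsequence lie between $\rho p$ and $1-\rho(1-p)$. This proves (4). ∎

**Proof of the second statement** For $\varepsilon=c=0$ the teacher who is always prompt will do. We may therefore assume $(\varepsilon,c)\ne(0,0)$, so that $p_+>\delta$.

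We shall define a rule that *flags* some of the examples in each bag. Call trial $n$ *successful* if, in the bag formed by the training set and $z_n$, the example $z_n$ is flagged and the fraction of flagged examples is less than $\delta$. It is enough to find a rule and a teacher for which, almost surely,
$$
\liminf_{n\to\infty}\frac{\#\{m\le n\mid m\text{ is successful}\}}{n}\ge\varepsilon+(1-\varepsilon)p_+ . \tag{8}
$$

Indeed, give strangeness 1 to the flagged examples and 0 to the others. By (1) every successful trial is an error, so (8) and (4) give convergence to the upper bound. For the lower bound, carry out the construction with $1-\delta$ in place of $\delta$, which replaces $p_+$ by $1-p_-$, and interchange the two values of strangeness. At a successful trial the p-value of the true label then exceeds $\delta$, so there is no error.

The idea is to let the TCM recover from its bag a noisy record of what the training set was a short time ago. Comparing the bag with this record indicates which examples are likely to be recent, and those are flagged. The teacher's choices serve to keep the record recoverable.

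*Parameters.* For $0<q<p<1$ define a probability distribution on $\mathbb Z$ by
$$
\mu_{q,p}(x)=\begin{cases}(p-q)\,(q/p)^x,&x\ge0,\\[2pt](p-q)\left(\frac{1-p}{1-q}\right)^{-x},&x<0.\end{cases}
$$
It gives mass $q$ to $\{x\ge1\}$ and mass $p$ to $\{x\ge0\}$, and
$$
\frac{\mu_{q,p}(x)}{\mu_{q,p}(x+1)}=\begin{cases}p/q,&x\ge0,\\(1-p)/(1-q),&x<0.\end{cases} \tag{9}
$$
Call $(q,p,q',p')$ *admissible* if $0<q<p<1$, $0<q'<p'<1$, $q+q'<\delta$ and
$$
\gamma:=(1-p')\Big(\mathrm{kl}(p\|q)+\ln\frac{1-p'}{1-q'}\Big)<c. \tag{10}
$$
For $p\in(\delta,p_+)$ the inequality in (3) is strict, so (10) holds when $(q,q',p')$ is close enough to $(\delta,0,\varepsilon)$. Hence there is a sequence of admissible quadruples with $p\to p_+$ and $p'\to\varepsilon$.

The trials are divided into blocks $b=1,2,\dots$, and each block uses one admissible quadruple, to be chosen below. If $c>0$, take a nondecreasing sequence of integers $G_b\to\infty$ with $1\le G_b\le b$, and put
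$$
T_b=\lceil c^{-1}\ln(G_b+1)\rceil,\qquad M_b=\lceil G_b/T_b^3\rceil .
$$
If $c=0$, put $T_b=\lceil\ln(b+1)\rceil$ and $M_b=1$. In both cases
$$
T_b\to\infty,\qquad T_b=O(\ln b),\qquad \ln M_b=(c+o(1))T_b .
$$

Block $b$ consists of two preliminary trials followed by $T_b$ *main* trials. Exactly $1+K_b$ labels will be disclosed in it, where $K_b=\lceil(1-p')T_b\rceil$. The size $J_b$ of the training set at the start of the block is therefore deterministic, and $J_b\ge b-1$. We usually omit the index $b$, and we put $d=T^3$.

Since $P$ is atomless, some function of $z$ is uniform on $[0,1]$, and from it we can extract countably many independent uniform variables. We use them to give every example three *features* for each block, all independent under $P$:

- two *letters* $\lambda(z),\lambda'(z)$, uniform in $\{1,\dots,d\}$;
- a *tag* $\kappa(z)\in\mathbb Z_M$, drawn uniformly with probability $T^{-2}$ and equal to 0 otherwise.

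For a bag $B$, let $\kappa(B)$ be the sum of its tags. Let $\nu(B)\in\mathbb Z^d\times\mathbb Z^d$ list the numbers of occurrences of each first letter and each second letter. Let $W=\mu_{q,p}^{\otimes d}\otimes\mu_{q',p'}^{\otimes d}$. Finally, give the block its own random code on $\mathbb Z^{2d}$ with $M$ colours, independent of everything else. The codes will be fixed at the end.

*The flagging rule.* For a bag $B$ with $J_b<|B|\le J_{b+1}$, use the features and the code of block $b$. Let $\hat U(B)$ minimise $E_u/W(\nu(B)-u)$ among the $u$ of colour $\kappa(B)$. Flag $z\in B$ if at least one of the two coordinates of $\nu(B)-\hat U(B)$ indexed by the letters of $z$ is positive.

*The teacher.* Let $B_0$ be the training set at the start of the block. The teacher finds the $U$ that minimises $E_u/W(\nu(B_0)-u)$ over all $u$, and puts
$$
(\xi,\xi')=\nu(B_0)-U .
$$
The first trial of the block is silent. If $c=0$, the second is prompt.

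If $c>0$, consider the undisclosed examples that precede the second trial and belong to the last $G$ blocks, counting the current one. There are at least $G$ of them, because the preliminary trials have supplied $2G-1$ and at most $G-1$ of these have been disclosed since. At the second trial the teacher discloses the earliest of them whose tag is $\chi_U-\kappa(B_0)$, or simply the earliest if none has this tag.

Call $z$ *closed* if $\xi'_{\lambda'(z)}\ge0$, and *open* otherwise. In the main trials the teacher is silent on closed examples and prompt on open ones, until either $K$ main trials have been prompt or $T-K$ have been silent. It then completes the block so that exactly $K$ main trials are prompt and the rest are silent.

*One block.* Let $\mathcal H_b$ be the σ-algebra generated by the codes of blocks $1,\dots,b$ and the features of all examples for these blocks. The teacher's actions before block $b$ are $\mathcal H_{b-1}$-measurable, while the code and features of block $b$ are independent of $\mathcal H_{b-1}$. Let $S_b$ count the successful main trials of block $b$ at which the training set has fewer than $J_{b+1}$ elements. This variable is $\mathcal H_b$-measurable. We show that if block $b$ uses a fixed admissible quadruple, then, as $b\to\infty$,
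$$
\mathbb E(S_b\mid\mathcal H_{b-1})\ge\big(p'+(1-p')p-o(1)\big)T_b, \tag{11}
$$
where the $o(1)$ is deterministic and does not depend on the quadruples used earlier.

Condition on $\mathcal H_{b-1}$. By Lemma 1, applied with the features fixed, $(\xi,\xi')$ has distribution $W$ and is independent of the features. Let $\zeta_1,\dots,\zeta_T$ be the examples of the main trials, and put
$$
\omega_h=\mathbf 1\{\xi_{\lambda(\zeta_h)}\ge0\},\qquad \omega'_h=\mathbf 1\{\xi'_{\lambda'(\zeta_h)}\ge0\}.
$$
With probability at least $1-T^2/d=1-1/T$, no two of the $\zeta_h$ share a first letter or a second letter. Given this event, all the $\omega_h$ and $\omega'_h$ are independent, with means $p$ and $p'$ respectively.

Fix $\eta\in(0,1/2)$ and let $\eta T\le i\le(1-\eta)T$. Let $B$ consist of $B_0$, the example disclosed at the second trial, the open $\zeta_h$ with $h<i$, and $\zeta_i$. Each of the following statements holds with probability $1-o(1)$, uniformly in $i$.

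(a) *At the $i$th main trial, the training set and the current example form the bag $B$, and $J_b<|B|\le J_{b+1}$.* By Chebyshev's inequality, with probability $1-o(1)$ fewer than $K$ of $\zeta_1,\dots,\zeta_{i-1}$ are open and fewer than $T-K$ are closed.

(b) *$\kappa(B)=\chi_U$.* This is trivial if $c=0$. If $c>0$, each candidate for the second trial independently has the required tag with probability at least $1/(T^2M)$. The probability that none has it is at most $\exp(-G/(T^2M))$, which tends to 0. All the $\zeta_h$ have tag 0 with probability at least $1-1/T$.

(c) *$\hat U(B)=U$.* When the letters of the $\zeta_h$ are distinct, (9) gives
$$
\ln\frac{W(\nu(B_0)-U)}{W(\nu(B)-U)}=\sum_{h<i}(1-\omega'_h)\Big(\omega_h\ln\frac pq+(1-\omega_h)\ln\frac{1-p}{1-q}+\ln\frac{1-p'}{1-q'}\Big)+O(1).
$$
The last term accounts for $\zeta_i$ and for the example disclosed at the second trial. The summands are independent and bounded, with mean $\gamma$, so with probability $1-o(1)$ the left-hand side is at most $\gamma i+T^{2/3}$. By (10),
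$$
\gamma i+T^{2/3}-\ln M\le-(c-\gamma)\eta T+o(T)\to-\infty .
$$
Once the features are fixed, $\nu(B)$ depends on the code only through $(U,\chi_U)$. We may therefore apply Lemma 1 with $w=W(\nu(B_0)-\cdot\,)$ and $w'=W(\nu(B)-\cdot\,)$. Together with (b), it gives (c).

(d) *The fraction of flagged examples in $B$ is less than $\delta$.* By Chebyshev's inequality, all coordinates of $\nu(B_0)$ are at most $2J/d$ with probability at least $1-2d^2/J\to1$. Given such features, the number of $z\in B_0$ with $\xi_{\lambda(z)}\ge1$ has mean $qJ$ and variance at most $2J^2/d$. The same holds for $\xi'$, with $q'$ in place of $q$.

When (c) holds, any other flagged example either belongs to $B\setminus B_0$ or shares a letter with an element of $B\setminus B_0$. There are at most $(T+1)(1+4J/d)=o(J)$ such examples. Since $q+q'<\delta$, (d) follows.

Finally, the coordinates of $\nu(B)-U$ indexed by the letters of $\zeta_i$ are at least $\xi_{\lambda(\zeta_i)}+1$ and $\xi'_{\lambda'(\zeta_i)}+1$. So when (c) holds, $\zeta_i$ is flagged if $\omega_i=1$ or $\omega'_i=1$. The latter event has probability $p'+(1-p')p$. Summing over $i$ and letting $\eta\to0$ proves (11).

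*All blocks.* Let the blocks move through our sequence of admissible quadruples so slowly that the error term in (11) still tends to 0. Then
$$
\mathbb E(S_b\mid\mathcal H_{b-1})\ge\big(\varepsilon+(1-\varepsilon)p_+-o(1)\big)T_b .
$$
We have $0\le S_b\le T_b=O(\ln b)$, and the first $b$ blocks contain at least $b$ trials. The martingale strong law therefore gives (8), the preliminary trials and the last incomplete block being negligible. By Fubini's theorem we can fix the codes so that all the countably many minimisers above exist and are unique, and (8) holds for almost all data. The flagging rule and the teacher are then deterministic.

Block $b$ has $1+T_b-K_b=(\varepsilon+o(1))T_b$ silent trials. If $c=0$ it has no late trial. If $c>0$ it has exactly one, with delay at most $G_b(T_b+2)$, and the logarithm of this number is $(c+o(1))T_b$. The teacher is thus of type $(\varepsilon,c)$.

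With $G_b=b$, block $b$ ends at a trial $n\sim c^{-1}b\ln b$, so $\mathrm{Late}_n\sim cn/\ln n$. Alternatively, $G_b$ can grow so slowly that $G_b(T_b+2)\le\inf_{n\ge b}g(n)$ for all large $b$. ∎

## 4 Remarks on the theorem

**Size of the effect.** As $\varepsilon+c\to0$, the two bounds in (4) are
$$
\delta\pm\sqrt{2\delta(1-\delta)(\varepsilon+c)}+O(\varepsilon+c).
$$
For $\varepsilon=0$, the upper bound equals 1 exactly when $c\ge\ln(1/\delta)$. Since $\ln20<3$, this gives the second example of the introduction.

Both the square root and the effect of delays arise because strangeness may depend on the bag. Suppose that $A(B,z)$ depends only on $z$. Adding the $n-1-s(n)$ undisclosed examples to the training set then raises the numerator of (1) by at most $n-1-s(n)$. So whenever $\Gamma^{\mathcal L}$ errs, the p-value computed from all earlier examples is at most $\varepsilon+(1-\varepsilon)\delta+o(1)$. The error rate is therefore at most $\varepsilon+(1-\varepsilon)\delta$, whatever the delays.

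**Good behaviour with ordinary teachers is no protection.** Suppose that the objects have an atomless distribution, and let $v(x)$ and $v'(x)$ be independent and uniform on $[0,1]$. Given TCMs $\Gamma$ and $\Gamma'$, define a TCM $\Gamma^*$ as follows. On a bag $B$ that contains an object with $v(x)<1/(2\sqrt{|B|})$ it uses the strangeness measure of $\Gamma$, and on other bags it uses that of $\Gamma'$.

The series $\sum_j(1-1/(2\sqrt j))^{j-1}$ converges. Hence, under any learning function that does not depend on the data, $\Gamma^*$ and $\Gamma$ almost surely make the same predictions from some trial on.

An adaptive teacher, however, can discard $z_n$ whenever $v(x_n)<1/(2\sqrt{s(n)+1})$. Provided $s(n)\to\infty$, this costs only $o(n)$ silent trials. At all the remaining trials $\Gamma^*$ predicts as $\Gamma'$ does, and the pairs $(v'(x_n),\tau_n)$ at those trials are still i.i.d. Two consequences follow.

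- Build the TCM $\Gamma'$ and the teacher of Theorem 1 from $v'$, with $G_b=b$, and run that teacher on the remaining trials. Then either bound in (4) is attained by a TCM that, under each teacher of [8], eventually agrees with an arbitrary prescribed TCM.
- Let $\Gamma'$ have constant strangeness, let $|\mathbf Y|\ge2$, and let all the remaining trials be prompt. The teacher is of type $(0,0)$, yet the rate of uncertain predictions is $1-\delta$, whatever it was for $\Gamma$. So the conclusion of [8] about uncertainty, unlike the one about calibration, does not extend to teachers of type $(0,0)$.

**Teachers who know the future.** For $\varepsilon=0$, (4) remains true when $\mathcal L$ is an arbitrary measurable function of the whole infinite data sequence. To see this, include the set of silent trials in the pattern and multiply its weight by $\eta^{\mathrm{Sil}_n}$. The total weight grows by a factor of at most $(1+\eta)^n$. Each pattern now selects a fixed sequence of distinct examples, so (7) holds without the factor $\exp(-I_n)$. The rest of the proof goes through with $\mathrm{Sil}_n\ln(1/\eta)+\eta n$ in place of $I_n$. Thus foresight does not widen the range of error rates of a procrastinating teacher.

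We have not determined the extreme error rates for teachers who know the future when $\varepsilon>0$, or for adaptive teachers who are late at a positive fraction of trials.
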